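Claude

*Autonomous unpublished manuscript*

Research Article

# Transfinite Hybrid Projection Algorithms and the Exact Number of Steps Needed for Quasi-ϕ-Nonexpansive Mappings without Closedness

We study how many steps are needed to find a fixed point of a quasi-ϕ-nonexpansive mapping that need not be closed. The space is uniformly smooth and strictly convex, with the Kadec-Klee property. Iterating the set of strong asymptotic fixed points gives classes $\mathcal Q_\rho$, indexed by the countable ordinals $\rho\ge1$, where $\mathcal Q_1$ consists of the weak relatively nonexpansive mappings. We show that the hybrid algorithm of Phuangphoo and Kumam, continued through its limits, always reaches the solution at a countable stage, and does so by stage $\omega^\rho$ on $\mathcal Q_\rho$. For domains with nonempty interior, we then find the optimal number of steps on $\mathcal Q_\rho$ among all deterministic methods that use only values of the mapping. It is $\omega\cdot\min\{\rho,d\}$ in dimension $d$, $\omega\cdot\rho$ in separable infinite-dimensional spaces, and $\omega^\rho$ in nonseparable spaces.

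## 1. Introduction

In what follows, $E\ne\{0\}$ is a uniformly smooth and strictly convex real Banach space with the Kadec-Klee property, $J$ is its normalized duality mapping, and $C\subset E$ is nonempty, closed and convex. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,\qquad \Pi_Cx=\operatorname*{argmin}_{y\in C}\phi(y,x).$$
The first infinite ordinal is $\omega$, and the first uncountable one is $\omega_1$. The ordinal $\omega\cdot\rho$ consists of $\rho$ consecutive blocks of length $\omega$. A *multiple* of $\omega^\eta$ is an ordinal $\omega^\eta\cdot\mu$.

A mapping $T:C\to E$ is *quasi-ϕ-nonexpansive* if its fixed point set $F(T)$ is nonempty and
$$\phi(p,Tx)\le\phi(p,x),\qquad p\in F(T),\ x\in C.$$
The set $\widetilde F(T)$ of *strong asymptotic fixed points* consists of the norm limits of sequences $x_k\in C$ with $x_k-Tx_k\to0$. A quasi-ϕ-nonexpansive mapping is *weak relatively nonexpansive* if $\widetilde F(T)=F(T)$. This holds in particular when $T$ is *closed*, that is, has a closed graph.

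For $\Theta:C\times C\to\mathbb R$, let $\mathrm{EP}(\Theta)=\{z\in C:\Theta(z,y)\ge0\ \forall y\in C\}$, and let $R_r^\Theta$ be the resolvent of Lemma 7. When $\Theta(z,y)=\langle y-z,Az\rangle$ with $A:C\to E^*$ continuous and monotone, we write $\mathrm{VI}(C,A)$ and $K_r^A$ instead.

In 2009, Takahashi and Zembayashi [1] treated an equilibrium problem together with a relatively nonexpansive mapping. Qin et al. [2] and Zegeye and Shahzad [3] allowed closed quasi-ϕ-nonexpansive mappings. Su et al. [4] worked with weak relatively nonexpansive mappings, and Bauschke et al. [5] used the same condition in Hilbert spaces under the name fixed-point closedness.

In 2013, Phuangphoo and Kumam [6] considered the following data.

**(H)** There are finitely many bifunctions $\Theta_j$ satisfying (A1)–(A4) below, continuous monotone mappings $A_j:C\to E^*$, and quasi-ϕ-nonexpansive mappings $T_j,S_j:C\to E$. Each family is extended periodically in $j$. The intersection $\Omega$ of all the sets $\mathrm{EP}(\Theta_j)$, $\mathrm{VI}(C,A_j)$, $F(T_j)$, $F(S_j)$ is nonempty. Moreover, $r_n\ge a>0$, and $\alpha,\beta,\gamma>0$ have sum 1.

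**Statement PK** ([6, Theorem 13]). *Assume (H), with $\Omega$ bounded. For $x_0\in C_0=C$, the iterates*
$$\begin{aligned}
z_n&=K^{A_n}_{r_n}x_n,\qquad u_n=R^{\Theta_n}_{r_n}x_n,\\
y_n&=J^{-1}(\alpha Jx_n+\beta JT_nz_n+\gamma JS_nu_n),\\
C_{n+1}&=\{z\in C_n:\phi(z,y_n)\le\phi(z,x_n)\},\qquad x_{n+1}=\Pi_{C_{n+1}}x_0
\end{aligned}\tag{1}$$
*converge in norm to $\Pi_\Omega x_0$.*

Closedness is not assumed there, but the proof uses it at equations (81) and (89), and some such hypothesis is needed. Take $E=C=\mathbb R$, $A_j=0$, $\Theta_j=0$ and $T_j=S_j=T$, where $Tx=1$ for $x>1$ and $Tx=0$ otherwise. From $x_0=2$ the iterates tend to 1, whereas $\Omega=\{0\}$.

In this example, resuming the algorithm at its limit leads to the solution. We therefore ask: *how many passages to the limit does the lack of closedness cost, for (1) and for the best possible method?* Theorems 9 and 11 answer both parts. The convergence theorems of [1–5] concern the first level of the hierarchy introduced here. To our knowledge, neither the higher levels nor the optimal ordinal lengths have been studied.

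Several of our tools are borrowed. Transfinite iteration is classical in fixed point theory [7, 8], and termination ordinals for Kleene iteration in quasi-metric spaces are asked about in [9]. Our hierarchy is modelled on Cantor–Bendixson ranks such as those in [10]. The lower bounds adapt the resisting oracles of Nemirovsky and Yudin [11], including their use of directions that annihilate earlier queries, and lexicographic separation [12]. Hansen [13] counts limits in a different computational model, in which a limit is not fed back as a new query.

## 2. Preliminaries

The space $E$ is reflexive, $E^*$ is uniformly convex, and $J$ is a norm-continuous bijection. We have $\phi(x,y)\ge(\|x\|-\|y\|)^2$, and $\phi(x,y)=0$ only if $x=y$. The set
$$H(x,y)=\{z\in E:\phi(z,y)\le\phi(z,x)\}$$
is defined by a continuous affine inequality, so it is closed and convex. It contains $x$ only if $y=x$.

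*Definition 1.* For a quasi-ϕ-nonexpansive $T:C\to E$, put $\widetilde F_0(T)=C$ and
$$\widetilde F_{\eta+1}(T)=\{p:\ \text{there are }x_k\in\widetilde F_\eta(T)\text{ with }x_k\to p,\ x_k-Tx_k\to0\},$$
and take intersections at limit ordinals. Let $\mathcal Q$ be the class of all quasi-ϕ-nonexpansive mappings on $C$. For $1\le\rho<\omega_1$, let
$$\mathcal Q_\rho=\{T\in\mathcal Q:\widetilde F_\rho(T)=F(T)\}.$$

*Definition 2.* A *method of length $\theta$* is a family of arbitrary functions $q_\xi:E^\xi\to C$, $\xi\le\theta$. Applied to $T$, it generates the points
$$x_\xi=q_\xi\big((Tx_\eta)_{\eta<\xi}\big),$$
and its *output* is $x_\theta$. For a class $\mathcal C\subset\mathcal Q$, let $L(\mathcal C)$ be the least length of a method whose output lies in $F(T)$ for every $T\in\mathcal C$.

*Remark 3.* We note the following facts.

1. An ordinary convergent iteration with finitely many evaluations per step is a method of length $\omega$, whose output is its limit. Length $\omega\cdot k$ allows $k$ successive limits.
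2. For $T\in\mathcal Q$ we have $F(T)=C\cap\bigcap_{x\in C}H(x,Tx)$, so $F(T)$ is closed and convex.
3. The sets $\widetilde F_\eta(T)$ are closed, decrease with $\eta$, and contain $F(T)$. The class $\mathcal Q_1$ consists of the weak relatively nonexpansive mappings.
4. Some mappings lie in no $\mathcal Q_\rho$. On $\mathbb R$, put $Tx=0$ for irrational $x$, and $Tx=(1-1/q)x$ for rational $x$ with least denominator $q$. Then $F(T)=\{0\}$, while $\widetilde F_\eta(T)=\mathbb R$ for all $\eta$.

**Lemma 4** (Alber [14]). *If $D\subset E$ is nonempty, closed and convex, then*
$$\phi(p,\Pi_Dx)+\phi(\Pi_Dx,x)\le\phi(p,x),\qquad p\in D,\ x\in E.$$

The next two lemmas are standard. We include their short proofs.

**Lemma 5.** *Let $x_k\to p$. If $\phi(y_k,x_k)\to0$ or $\phi(x_k,y_k)\to0$, then $y_k\to p$.*

*Proof.* In both cases $\|y_k\|\to\|p\|$, so we may assume $p\neq0$. In the first case $\langle y_k,Jp\rangle\to\|p\|^2$. By strict convexity, every weak cluster point of $(y_k)$ is $p$, and the Kadec-Klee property gives $y_k\to p$.

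In the second case $\langle p,Jy_k\rangle\to\|p\|^2$, so $Jy_k\to Jp$ by uniform convexity of $E^*$. Hence again $\langle y_k,Jp\rangle\to\|p\|^2$. □

**Lemma 6.** *If closed convex sets $D_k$ decrease to $D\ne\emptyset$, then $\Pi_{D_k}x\to\Pi_Dx$. Also, $\Pi_D$ is continuous.*

*Proof.* Put $p=\Pi_Dx$ and $p_k=\Pi_{D_k}x$. Since $\phi(p_k,x)\le\phi(p,x)$, the sequence $(p_k)$ is bounded. Its weak cluster points lie in $D$. Weak lower semicontinuity shows that they all equal $p$ and that $\phi(p_k,x)\to\phi(p,x)$. Thus $\|p_k\|\to\|p\|$, and $p_k\to p$.

If instead $x_k\to x$ and $p_k=\Pi_Dx_k$, then Lemma 4 shows that $(p_k)$ is bounded and that $\phi(p_k,p)\le2\langle p_k-p,Jx_k-Jx\rangle$. Now apply Lemma 5. □

We impose the usual conditions on a bifunction $\Theta$:

(A1) $\Theta(x,x)=0$;

(A2) $\Theta(x,y)+\Theta(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;

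(A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

They hold for $\Theta(z,y)=\langle y-z,Az\rangle$ when $A$ is continuous and monotone.

**Lemma 7.** *Let $\Theta$ satisfy (A1)–(A4), and let $r>0$.*

*(a) (Takahashi and Zembayashi [1].) For each $x\in E$ there is exactly one $u=R^\Theta_rx\in C$ such that*
$$\Theta(u,y)+\tfrac1r\langle y-u,Ju-Jx\rangle\ge0\quad\text{for all }y\in C.$$
*The set $F(R_r^\Theta)=\mathrm{EP}(\Theta)$ is closed and convex, and $\phi(p,u)+\phi(u,x)\le\phi(p,x)$ for $p\in\mathrm{EP}(\Theta)$.*

*(b) If $r_k\ge a>0$, $x_k\to p$ and $u_k=R^\Theta_{r_k}x_k\to p$, then $p\in\mathrm{EP}(\Theta)$.*

*Proof of (b).* This is Minty's argument. By (A2), $\Theta(y,u_k)\le r_k^{-1}\langle y-u_k,Ju_k-Jx_k\rangle\to0$. Hence $\Theta(y,p)\le0$ for all $y\in C$. For $y_t=ty+(1-t)p$, conditions (A1) and (A4) give $0\le t\Theta(y_t,y)$. Now use (A3). □

**Lemma 8.** *Let $T\in\mathcal Q$, $1\le\tau<\omega_1$ and $P=\widetilde F_1(T)\setminus F(T)$. Suppose that $\ell:P\to[0,\omega^\tau)$ has the following property: whenever $x_k,p\in P$, $x_k\to p$ and $x_k-Tx_k\to0$, the ordinals $\ell(x_k)$ are eventually smaller than $\ell(p)$ and converge to $\ell(p)$. Then $T\in\mathcal Q_{1+\tau}$.*

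*Proof.* We show by induction that, for $p\in\widetilde F_{1+\eta}(T)\setminus F(T)$, the ordinal $\ell(p)$ is a multiple of $\omega^\eta$, and is nonzero if $\eta\ge1$. This is trivial for $\eta=0$.

For the step from $\eta$ to $\eta+1$, take $x_k\in\widetilde F_{1+\eta}(T)$ as in Definition 1. Since $F(T)$ is closed, we may assume $x_k\notin F(T)$. Then $\ell(p)$ is an unattained supremum of multiples of $\omega^\eta$. It is therefore a nonzero multiple of $\omega^{\eta+1}$.

If $\eta$ is a limit, the last exponent in the Cantor normal form of $\ell(p)$ is at least every $\zeta<\eta$, hence at least $\eta$.

Since $\ell<\omega^\tau$, no such $p$ exists for $\eta=\tau$. □

## 3. Main Results

We first continue (1) through the countable ordinals. Every $\xi>0$ has a unique representation $\xi=\omega^\eta(\lambda+n)$, where $\lambda$ is zero or a limit ordinal and $1\le n<\omega$. Put $n(\xi)=n$ and $n(0)=0$. Starting from $x_0\in C_0=C$, and writing $n=n(\xi)$, define
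$$\begin{aligned}
x_\xi&=\Pi_{C_\xi}x_0,\qquad z_\xi=K^{A_n}_{r_n}x_\xi,\qquad u_\xi=R^{\Theta_n}_{r_n}x_\xi,\\
y_\xi&=J^{-1}(\alpha Jx_\xi+\beta JT_nz_\xi+\gamma JS_nu_\xi),\\
C_{\xi+1}&=C_\xi\cap H(x_\xi,y_\xi),\qquad C_\lambda=\bigcap_{\xi<\lambda}C_\xi\quad(\lambda\text{ a limit}).
\end{aligned}\tag{2}$$
At finite stages this is (1). The index $n(\xi)$ makes the families rotate at limit stages as well.

**Theorem 9.** *Assume (H), and let $1\le\rho<\omega_1$. Then (2) is well defined, and the following hold.*

*(a) There is a countable $\xi_0$ such that $x_\xi=\Pi_\Omega x_0$ for all $\xi\ge\xi_0$.*

*(b) If all $T_j,S_j$ belong to $\mathcal Q_\rho$, one can take $\xi_0=\omega^\rho$.*

*(c) In every $E$ there are data as in (b), with $C$ a segment, for which $x_\xi\notin\Omega$ whenever $\xi<\omega^\rho$.*

*Proof.* The argument has five steps.

*Step 1. The algorithm is well defined.* If $Jy=\sum_i c_iJw_i$ is a convex combination, expanding $\phi$ gives
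$$\sum_ic_i\phi(q,w_i)=\phi(q,y)+\sum_ic_i\phi(y,w_i).$$
For $q\in\Omega$, Lemma 7 gives $\phi(q,T_nz_\xi)\le\phi(q,x_\xi)-\phi(z_\xi,x_\xi)$, and likewise for $S_nu_\xi$. Therefore
$$\beta\big[\phi(z_\xi,x_\xi)+\phi(y_\xi,T_nz_\xi)\big]+\gamma\big[\phi(u_\xi,x_\xi)+\phi(y_\xi,S_nu_\xi)\big]\le\phi(q,x_\xi)-\phi(q,y_\xi).\tag{3}$$
By induction, each $C_\xi$ is closed and convex and contains $\Omega$. In particular, once some $x_\xi$ lies in $\Omega$, it equals $\Pi_\Omega x_0$, and so do all later iterates.

*Step 2. Proof of (a).* For $\xi<\eta$, Lemma 4 gives
$$\phi(x_\eta,x_\xi)\le\phi(x_\eta,x_0)-\phi(x_\xi,x_0).$$
A nondecreasing real function on $\omega_1$ is eventually constant. Hence $x_\xi$ equals one point $p$ from some countable stage on. At those stages $p=x_{\xi+1}\in H(p,y_\xi)$, so $y_\xi=p$. Then (3) yields $z_\xi=u_\xi=T_nz_\xi=S_nu_\xi=p$. Every member of each family still occurs, so $p\in\Omega$.

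*Step 3. Behavior at a limit stage.* Let $\xi_k$ increase strictly to $\lambda$. By Lemma 6, $x_{\xi_k}\to x_\lambda$. Since $x_\lambda\in C_{\xi_k+1}$, we have
$$\phi(x_\lambda,y_{\xi_k})\le\phi(x_\lambda,x_{\xi_k})\to0,$$
so $y_{\xi_k}\to x_\lambda$ by Lemma 5. Thus the right side of (3) tends to zero along $(\xi_k)$, and Lemma 5 gives
$$z_{\xi_k},\quad u_{\xi_k},\quad T_{n(\xi_k)}z_{\xi_k},\quad S_{n(\xi_k)}u_{\xi_k}\ \longrightarrow\ x_\lambda.\tag{4}$$

Every countable limit ordinal is the supremum of an increasing sequence of successor ordinals whose finite parts lie in any prescribed residue class. Hence (4) and Lemma 7(b) show that $x_\lambda$ belongs to every $\mathrm{EP}(\Theta_j)$ and every $\mathrm{VI}(C,A_j)$. Consequently,
$$z_\lambda=u_\lambda=x_\lambda\quad\text{at every countable limit }\lambda.\tag{5}$$

*Step 4. Proof of (b).* We claim that if $\xi$ is a nonzero countable multiple of $\omega^\eta$, then $x_\xi\in\widetilde F_\eta(T_j)\cap\widetilde F_\eta(S_j)$ for all $j$. We use induction on $\eta$. The case $\eta=0$ and the limit case are immediate.

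A nonzero multiple of $\omega^{\eta+1}$ has the form $\xi=\omega^\eta\lambda$ with $\lambda$ a limit. Choose successors $\lambda_k\uparrow\lambda$ such that $\xi_k=\omega^\eta\lambda_k$ satisfies $T_{n(\xi_k)}=T_j$. Then $\xi_k\uparrow\xi$.

We have $z_{\xi_k}\in\widetilde F_\eta(T_j)$. This is trivial for $\eta=0$, and for $\eta\ge1$ it follows from (5) and the induction hypothesis. Now (4) gives $x_\xi\in\widetilde F_{\eta+1}(T_j)$. The same argument applies to $S_j$.

Taking $\xi=\omega^\rho$ and using Step 3, we obtain $x_{\omega^\rho}\in\Omega$.

*Step 5. Proof of (c).* Fix a unit vector $v$ and identify $C=[0,1]v$ with $[0,1]$, so that $\phi(s,t)=(s-t)^2$. Write $\rho=1+\tau$ and $\kappa=\omega^\tau$. Choose positive numbers $\varepsilon_\nu$, $\nu<\kappa$, with sum 1, and set
$$a_\mu=\sum_{\mu\le\nu<\kappa}\varepsilon_\nu,\qquad\mu\le\kappa.$$
The map $\mu\mapsto a_\mu$ is a decreasing homeomorphism onto its image, with $a_0=1$ and $a_\kappa=0$. Define
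$$T0=0,\qquad Tx=a_{\mu+1}\quad\text{for }a_{\mu+1}<x\le a_\mu.$$
Then $T\in\mathcal Q$ and $F(T)=\{0\}$.

If $\tau=0$, then $T=0\in\mathcal Q_1$. Otherwise, note that $\widetilde F_1(T)\subset\{a_\mu:\mu\le\kappa\}$ and that $a_\mu-Ta_\mu=\varepsilon_\mu>0$ for $\mu<\kappa$. Lemma 8, with $\ell(a_\mu)=\mu$, gives $T\in\mathcal Q_\rho$.

Take $A_j=0$, $\Theta_j=0$, $T_j=S_j=T$ and $x_0=1$. Then $C_\xi=[0,x_\xi]$. If $x_\xi\in(a_{\mu+1},a_\mu]$, then
$$x_{\xi+1}-a_{\mu+1}=\tfrac{1+\alpha}{2}(x_\xi-a_{\mu+1}).$$
By induction, $x_{\omega\mu}=a_\mu$. So $0$ is first reached at stage $\omega\kappa=\omega^\rho$. □

On separable sets there is another method, which is usually much shorter.

**Theorem 10.** *Let $C$ be separable, and let $U_1,U_2,\ldots\in\mathcal Q$ have a nonempty set $Z$ of common fixed points. Put $G_0=C$. Given $G_\eta$, choose a countable dense subset $D_\eta$ of it and put*
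$$G_{\eta+1}=G_\eta\cap\bigcap_j\bigcap_{x\in D_\eta}H(x,U_jx).$$
*Take intersections at limit ordinals.*

*(a) If all $U_j\in\mathcal Q_\rho$, then $G_\rho=Z$.*

*(b) If $C$ has finite dimension $d$, then $G_d=Z$, with no further assumption on the $U_j$.*

Each passage from $G_\eta$ to $G_{\eta+1}$ takes $\omega$ evaluations. The theorem covers the data (H), since their resolvents belong to $\mathcal Q_1$ by Lemma 7.

*Proof.* Each $G_\eta$ is closed and convex and contains $Z$.

(a) We show by induction that $G_\eta\subset\widetilde F_\eta(U_j)$. Only the successor step needs proof. Given $p\in G_{\eta+1}$, choose $x_k\in D_\eta\subset\widetilde F_\eta(U_j)$ with $x_k\to p$. Then $\phi(p,U_jx_k)\le\phi(p,x_k)\to0$. Lemma 5 gives $U_jx_k\to p$, so $p\in\widetilde F_{\eta+1}(U_j)$.

(b) Suppose that $\dim G_{k+1}=\dim G_k$. The relative interior of $G_{k+1}$ is then open in the affine hull of $G_k$, so $D_k\cap G_{k+1}$ is dense in $G_{k+1}$. Each point $x$ of this dense set lies in every $H(x,U_jx)$, hence in $Z$. Thus $G_{k+1}=Z$.

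If this does not happen for any $k<d$, the dimension drops $d$ times. Then $G_d$ is a single point, and again $G_d=Z$. □

Our main theorem shows that in each space one of these two methods is optimal.

**Theorem 11.** *Suppose that $C$ contains a closed ball $B$ of $E$, with center $c$ and radius $R>0$. For $1\le\rho<\omega_1$, the optimal lengths are as follows.*

| Space $E$ | $L(\mathcal Q_\rho)$ | $L(\mathcal Q)$ |
|---|---|---|
| of finite dimension $d$ | $\omega\cdot\min\{\rho,d\}$ | $\omega\cdot d$ |
| separable and infinite-dimensional | $\omega\cdot\rho$ | $\omega_1$ |
| nonseparable | $\omega^\rho$ | $\omega_1$ |

*Moreover, let $\theta<L(\mathcal Q_\rho)$ be a limit ordinal. For every method of length $\theta$, there is $T\in\mathcal Q_\rho$ with values in $B$ such that the output is at distance at least $R/10$ from $F(T)$.*

*Proof.* The upper bounds follow from Theorem 10, and from Theorem 9 with $A_j=0$, $\Theta_j=0$ and $T_j=S_j=T$. For length $\omega_1$, the output is the eventual value of (2). The lower bounds in the last column follow from those in the middle column. We prove the latter in five steps.

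*Step 1. Two types of mappings.* Let $\sigma<\omega_1$. Suppose that we are given a biorthogonal system $(e_\mu,e_\mu^*)_{\mu\le\sigma}$ with $\|e^*_\mu\|=1$, and numbers $t_\mu>0$ with $\sum_\mu t_\mu\|e_\mu\|\le R$. Put
$$f_\mu(x)=\langle x-c,e_\mu^*\rangle,\qquad Z=\{x\in B:f_\mu(x)=t_\mu\text{ for all }\mu\le\sigma\}.$$
The set $Z$ contains $c+\sum_\mu t_\mu e_\mu$. Fix an enumeration of the compact intervals with rational endpoints.

Let $x\in C$. If $f_\mu(x)=t_\mu$ for all $\mu$, put $Tx=\Pi_Bx$. Otherwise let $\ell(x)$ be the least $\mu$ with $f_\mu(x)\ne t_\mu$, and define the set of active indices by
$$\Lambda(x)=\begin{cases}\{\ell(x)\}&\text{(type I)},\\ \{\ell(x)\}\cup\{\mu:f_\nu(x)\ne0\text{ for some }\nu\in[\mu,\sigma]\}&\text{(type II)}.\end{cases}$$
The number $\delta=\sup_{\mu\in\Lambda(x)}|f_\mu(x)-t_\mu|$ is positive and finite. Let $m$ be the least active index with $|f_m(x)-t_m|\ge\delta/2$. Let $I$ be the first rational interval that contains $t_m$ and satisfies $\operatorname{dist}(f_m(x),I)\ge\delta/4$. Put
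$$Tx=\Pi_{B\cap f_m^{-1}(I)}\,x.\tag{6}$$
Since $f_m$ is 1-Lipschitz,
$$|f_\mu(x)-t_\mu|\le4\|x-Tx\|\quad\text{for all }\mu\in\Lambda(x).\tag{7}$$
When $\ell(x)$ is undefined, this inequality holds trivially for every $\mu$.

It follows that $F(T)=Z$. Each set onto which we project contains $Z$, so $T\in\mathcal Q$ by Lemma 4. As $T$ takes values in $B$, we also have $\widetilde F_1(T)\subset B$.

*Step 2. A mapping of type I belongs to $\mathcal Q_{\sigma+1}$.* Put $W_\mu=\{x\in C:f_\nu(x)=t_\nu\text{ for all }\nu<\mu\}$. For $x\in W_\mu$, either $f_\mu(x)=t_\mu$ or $\ell(x)=\mu$. So the inequality in (7) for the index $\mu$ holds throughout $W_\mu$. By induction, $\widetilde F_\mu(T)\subset W_\mu$ for all $\mu\le\sigma+1$. Hence $\widetilde F_{\sigma+1}(T)\subset B\cap W_{\sigma+1}=Z$.

*Step 3. If $1\le\tau<\omega_1$ and $\sigma<\omega^\tau$, a mapping of type II belongs to $\mathcal Q_{1+\tau}$.* Let $x_k\to p$ and $x_k-Tx_k\to0$. If $f_\nu(p)\ne0$, then $f_\nu(x_k)\ne0$ for large $k$, and (7) gives $f_\mu(p)=t_\mu$ for all $\mu\le\nu$. Therefore every $p\in P=\widetilde F_1(T)\setminus Z$ satisfies
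$$f_\mu(p)=t_\mu\quad(\mu<\ell(p)),\qquad f_\mu(p)=0\quad(\ell(p)\le\mu\le\sigma).\tag{8}$$

Now let $x_k,p\in P$, with $x_k\to p$ and $x_k-Tx_k\to0$. On $P$, each $f_\mu$ takes at most two values, so $f_\mu(x_k)=f_\mu(p)$ for large $k$. By (8), $\ell(x_k)$ is eventually at most $\ell(p)$, and it eventually exceeds each $\mu<\ell(p)$.

The equality $\ell(x_k)=\ell(p)$ would give $\|x_k-Tx_k\|\ge t_{\ell(p)}/4$, so it fails for large $k$. Lemma 8 applies.

*Step 4. Choice of the biorthogonal system.* Fix a method whose length $\theta$ is smaller than the value claimed for $L(\mathcal Q_\rho)$. Write $\theta=\omega\sigma+n$ with $n<\omega$.

Suppose first that $E$ is separable or that $\rho=1$. Then $\sigma+1\le\rho$, and also $\sigma+1\le d$ in finite dimension. We use type I, which lies in $\mathcal Q_\rho$ by Step 2. Take a unit vector $e_\sigma$ and $e_\sigma^*=Je_\sigma$. Extend this pair by linear algebra to a finite or countable biorthogonal system, indexed by $[0,\sigma]$ and normalized as in Step 1.

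Suppose next that $E$ is nonseparable and $\rho=1+\tau\ge2$. Then $\sigma<\omega^\tau$. We use type II, which lies in $\mathcal Q_\rho$ by Step 3. In this case the pair $(e_\mu,e_\mu^*)$ is chosen during the recursion of Step 5, once the earlier pairs and the points $x_\xi$, $\xi<\omega\mu$, are known. The choice is as follows.

Let $Y$ be the closed span of these vectors $x_\xi-c$ and of the $e_\nu$, $\nu<\mu$. It is separable, so it is normed by countably many unit functionals. These functionals, together with the $e_\nu^*$, $\nu<\mu$, do not separate the points of $E$. Otherwise reflexivity would make $E^*$, and hence $E$, separable.

Take a unit vector $e$ annihilated by all of them. For $y\in Y$,
$$\|e-y\|\ge\max\{\|y\|,1-\|y\|\}\ge\tfrac12.$$
The Hahn–Banach theorem gives a unit functional $e_\mu^*$ that vanishes on $Y$ and satisfies $\langle e,e_\mu^*\rangle\ge1/2$. Put $e_\mu=e/\langle e,e_\mu^*\rangle$. The system remains biorthogonal, $\|e_\mu\|\le2$, and
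$$f_\mu(x_\xi)=0\quad\text{for all }\xi<\omega\mu.\tag{9}$$

*Step 5. Defeating the method.* Choose positive numbers $\varepsilon_\mu$, $\mu\le\sigma$, with sum at most 1 and $\varepsilon_\sigma=1/2$. Call $\{\xi\le\theta:\omega\mu\le\xi<\omega(\mu+1)\}$ the *block* $\mu$. We construct $t_\mu$ and the answers in block $\mu$ by recursion on $\mu$.

Suppose that all earlier blocks have been answered and that $(e_\mu,e_\mu^*)$ has been chosen. Consider all finite continuations of the run within block $\mu$ in which each query $x$ receives an answer of the form (6), for some $m\le\mu$ and some rational interval $I$. Each query has only countably many such answers. Hence the set $X_\mu$ of all queries and outputs produced in these continuations is countable. Choose
$$t_\mu\in\big(0,\ \varepsilon_\mu R/\|e_\mu\|\big)\setminus f_\mu(X_\mu).\tag{10}$$

Let $T^{(\mu)}$ be the mapping of Step 1 built from the indices $\nu\le\mu$, and answer the queries of block $\mu$ with it. If a query lies in $X_\mu$, then $f_\mu\ne t_\mu$ there, so its answer has the form (6). By induction along the block, all its points $x_\xi$ lie in $X_\mu$. In particular, they satisfy $\ell(x_\xi)\le\mu$.

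Finally, put $T=T^{(\sigma)}$. At a point of block $\mu$, the mappings $T$ and $T^{(\mu)}$ have the same active indices. For type I this follows from $\ell(x_\xi)\le\mu$. For type II we also use (9), which says that all later $f_\nu$ vanish at that point. The two mappings therefore agree there, and the run we constructed is the run of the method on $T$.

The output belongs to $X_\sigma$. Hence $f_\sigma(x_\theta)\ne t_\sigma$, and $x_\theta\notin F(T)$.

If $\theta$ is a limit ordinal, then $\theta=\omega\sigma$ and $X_\sigma=\{x_\theta\}$. Since $\|e_\sigma\|\le2$, the interval in (10) for $\mu=\sigma$ contains $(0,R/4)$. We can thus choose $t_\sigma$ with $|f_\sigma(x_\theta)-t_\sigma|\ge R/10$, which gives the last assertion. □

## 4. Deduced Theorems

Taking $\rho=1$ in Theorem 9 and using Lemma 6 gives a valid form of Statement PK. This is Corollary 19 of [6], without the boundedness of $\Omega$.

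**Corollary 12.** *Assume (H), with all $T_j,S_j$ weak relatively nonexpansive. Then (1) converges in norm to $\Pi_\Omega x_0$.*

Reading Theorem 11 by rows gives two characterizations.

**Corollary 13.** *Let $C$ have nonempty interior.*

*(a) $E$ is separable if and only if $L(\mathcal Q_2)<\omega^2$, that is, a fixed finite number of limits suffices for $\mathcal Q_2$. In that case two limits suffice.*

*(b) $E$ is finite-dimensional if and only if $L(\mathcal Q)$ is countable.*

In separable spaces, randomization does not shorten the methods.

**Corollary 14.** *Let $E$ be separable, let $C$ have nonempty interior, and let $\theta<L(\mathcal Q_\rho)$. Consider a method of length $\theta$ whose rules are Borel functions of the earlier answers and of a uniformly distributed seed in $[0,1]$. Then there is $T\in\mathcal Q_\rho$ for which the output is almost surely not a fixed point.*

*Proof.* Use type I, and choose the $t_\mu$ independently and uniformly in the intervals appearing in (10). The value $Tx$ is a Borel function of $((t_\mu),x)$, since it is given by countably many Borel cases and continuous projections. Hence each $x_\xi$ is a Borel function of the seed and of $(t_\mu)$.

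Consider the event that $\mu$ is the least index whose block contains a point with $f_\mu(x_\xi)=t_\mu$. Fix the seed and all $t_\nu$ with $\nu\ne\mu$. On this event, the earlier blocks do not depend on $t_\mu$, and $t_\mu$ lies in the countable set $f_\mu(X_\mu)$. The event therefore has probability zero.

There are only countably many indices $\mu$, so $f_\sigma(x_\theta)\neq t_\sigma$ almost surely. Fubini's theorem gives a single $T$ for which this holds for almost every seed. □

## 5. Some Applications

*5.1. Application to the First Violated Constraint Rule.* Let $U_0,\dots,U_{k-1}\in\mathcal Q_1$ have a common fixed point. Define their *priority mapping* by $Vx=U_ix$, where $i$ is the first index with $U_ix\ne x$, and by $Vx=x$ if there is no such index. With separate access to the $U_i$, one limit suffices by Corollary 12. Access through $V$ alone is more expensive.

**Corollary 15.** *Every such $V$ belongs to $\mathcal Q_k$. If $C$ is a closed ball in a separable space $E$ of dimension at least $k$, the optimal length for the class of these priority mappings is exactly $\omega\cdot k$.*

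*Proof.* Clearly $V\in\mathcal Q$ and $F(V)=\bigcap_iF(U_i)$. On $\bigcap_{i<j}F(U_i)$ we have $\|x-U_jx\|\le\|x-Vx\|$. By induction, $\widetilde F_j(V)\subset\bigcap_{i<j}F(U_i)$. Thus $V\in\mathcal Q_k$, and Theorem 10 gives the upper bound.

For $C=B$, the mapping of type I with $\sigma=k-1$ is the priority mapping of the $k$ mappings of type I built from one index each. These belong to $\mathcal Q_1$ by Step 2 of the proof of Theorem 11. Step 5 of that proof gives the lower bound. □

*5.2. Application to Mappings of Baire Class One.* The classes $\mathcal Q_\rho$ cover a standard family of discontinuous mappings.

**Corollary 16.** *If $C$ is separable and $T\in\mathcal Q$ is a pointwise limit of a sequence of continuous mappings, then $T\in\mathcal Q_\rho$ for some countable $\rho$.*

*Proof.* A decreasing transfinite sequence of closed subsets of $C$ stabilizes at a countable stage. So for some countable $\rho\ge1$ we have $P=\widetilde F_\rho(T)=\widetilde F_{\rho+1}(T)$.

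Suppose that $P\ne F(T)$. By Baire's theorem, the restriction of $x\mapsto\|x-Tx\|$ to $P$ is continuous at some point $p$ of the relatively open set $P\setminus F(T)$. It is then bounded away from zero near $p$. Hence $p\notin\widetilde F_{\rho+1}(T)$, a contradiction. □

*Remark 17.* The results compare with [1–6] as follows.

(a) Theorem 9(a) reaches $\Pi_\Omega x_0$ with no closedness assumption on the mappings. Theorem 11 shows that, in dimension at least two and for domains with interior, more than one limit is then unavoidable.

(b) For domains with interior in nonseparable spaces, the continued algorithm (2) has optimal length on every class $\mathcal Q_\rho$. In separable spaces, Theorem 10 replaces its bound $\omega^\rho$ by $\omega\cdot\rho$.

(c) We have not determined the optimal lengths for domains with empty interior, or for randomized methods in nonseparable spaces.

## References

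[1] W. Takahashi and K. Zembayashi, "Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces," *Nonlinear Analysis*, vol. 70, pp. 45–57, 2009.

[2] X. Qin, Y. J. Cho, and S. M. Kang, "Convergence theorems of common elements for equilibrium problems and fixed point problems in Banach spaces," *Journal of Computational and Applied Mathematics*, vol. 225, pp. 20–30, 2009.

[3] H. Zegeye and N. Shahzad, "A hybrid scheme for finite families of equilibrium, variational inequality and fixed point problems," *Nonlinear Analysis*, vol. 74, pp. 263–272, 2011.

[4] Y. Su, H.-K. Xu, and X. Zhang, "Strong convergence theorems for two countable families of weak relatively nonexpansive mappings and applications," *Nonlinear Analysis*, vol. 73, pp. 3890–3906, 2010.

[5] H. H. Bauschke, J. Chen, and X. Wang, "A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition," *Journal of Nonlinear and Convex Analysis*, vol. 15, 2014.

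[6] P. Phuangphoo and P. Kumam, "A new hybrid projection algorithm for system of equilibrium problems and variational inequality problems and two finite families of quasi-ϕ-nonexpansive mappings," *Abstract and Applied Analysis*, 2013.

[7] P. Cousot and R. Cousot, "Constructive versions of Tarski's fixed point theorems," *Pacific Journal of Mathematics*, vol. 82, pp. 43–57, 1979.

[8] W. A. Kirk, "Transfinite methods in metric fixed-point theory," *Abstract and Applied Analysis*, vol. 2003, pp. 311–324, 2003.

[9] C. A. Agyingi and Y. U. Gaba, "Smyth completeness and nonexpansive iteration in $q$-hyperconvex $T_0$-quasi-metric spaces," arXiv:2611.32417, 2026.

[10] A. S. Kechris and A. Louveau, "A classification of Baire class 1 functions," *Transactions of the American Mathematical Society*, vol. 318, pp. 209–236, 1990.

[11] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

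[12] V. L. Klee, "The structure of semispaces," *Mathematica Scandinavica*, vol. 4, pp. 54–64, 1956.

[13] A. C. Hansen, "On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators," *Journal of the American Mathematical Society*, vol. 24, pp. 81–124, 2011.

[14] Y. I. Alber, "Metric and generalized projection operators in Banach spaces: properties and applications," in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, pp. 15–50, Dekker, New York, 1996.
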